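# WELL CHOSEN OUTER PROJECTIONS CAN BE QUADRATICALLY FASTER THAN EXACT PROJECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.**

We determine how fast weighted averages of relaxed projections, with parameters in $[0,2]$, can solve a consistent feasibility problem for $m\ge2$ closed convex sets in $\mathbb R^n$, $n\ge2$, when all choices are made with full knowledge of the problem. If outer halfspaces may be chosen freely, $N$ successive steps can reduce the largest distance to the sets to $O(\sqrt{\min(m,n)}/N)$ times the initial distance to their intersection. This needs no regularity, averaging or extrapolation, and the order is optimal for $N\ge\min(m,n)$. With projections onto the sets themselves, the classical worst-case order $1/\sqrt N$ cannot be improved, even for three cones in $\mathbb R^3$. For three or more affine sets, averaged strings of exact projections have the optimal order $\sqrt{\min(n,N)}/N$. We also estimate how fast the iterates can escape in inconsistent problems. Our positive results show that good controls exist. They do not supply a cheap rule for finding them.

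*CR categories:* G.1.6; F.2.1.

*Key words:* Convex Feasibility Problem, Outer Projections, Over-relaxation, String Averaging, Rates of Convergence, Steiner Point.

## 1. Introduction.

Let $C_1,\dots,C_m$ be nonempty closed convex subsets of $\mathbb R^n$, where $m,n\ge2$. We study the *convex feasibility problem*

(CF): Find a point in $C:=\bigcap_{i=1}^m C_i$, if there is one.

The quality of a trial point $x$ is measured by its *residual*

$$\rho(x):=\max_i d(x,C_i).$$

We begin with the established methods and what is known about their speed. Aharoni and Censor [3] iterate

$$x^{k+1}=x^k+\alpha_k\sum_{i=1}^m\lambda_{ik}(P_ix^k-x^k).\tag{1.1}$$

Here $P_i$ is the projection onto $C_i$, the weights $\lambda_{ik}\ge0$ sum to one, and $0<\alpha_k<2$. Flåm and Zowe [9], building on the sequential method of Aharoni, Berman and Censor [2], replace $C_i$ by a halfspace $H_{ik}\supset C_i$:

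$$x^{k+1}=x^k+\sum_{i=1}^m\lambda_{ik}\alpha_{ik}(P_{H_{ik}}x^k-x^k).\tag{1.2}$$

Their motive is that such *outer* projections are cheaper. Among the weaknesses of the scheme they list slow convergence when $C$ is flat, and difficulty in recognizing that $C$ is empty.

Suppose $C\ne\emptyset$. Always projecting onto a remotest set gives the classical estimate

$$\min_{k\le N}\rho(x^k)\le d(x^0,C)/\sqrt N.\tag{1.3}$$

If the problem is *regular with constant $\kappa$*, that is,

$$d(x,C)\le\kappa\rho(x)\quad\text{for all }x,\tag{1.4}$$

then the same method halves the distance to $C$ in $O(\kappa^2)$ steps. See Agmon [1], Goffin [10], and Bauschke and Borwein [4].

Over-relaxation, studied for inequalities by Motzkin and Schoenberg [12], can do better in special cases. Young [17] obtained a square root improvement for consistently ordered linear systems. Fält and Giselsson [8] found the optimal parameters for two subspaces, with the same gain, and left more general feasibility problems open. Steinerberger [16] asked whether a clever order of reflections helps for general linear systems. Nesterov's method [13], applied to the mean squared distance, has residual $O(\sqrt m/N)$. However, it makes $m$ projections per iteration and relies on extrapolation, so it lies outside (1.2).

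Our aim is to find out how much speed the freedom in (1.1) and (1.2) can buy. The answer turns on the feature that distinguishes the two schemes. With well chosen outer halfspaces, every consistent problem admits the rate $O(\sqrt{\min(m,n)}/N)$, using one halfspace per step. Under (1.4), $\kappa^2$ is then replaced by $\kappa\sqrt{\min(m,n)}$. With exact projections, no choice of weights, relaxations or strings improves on the order $\kappa^2$ for certain triples of cones in $\mathbb R^3$. Thus outer halfspaces add real power to the method.

Section 2 describes the class of methods. Section 3 proves the accelerated rate. Section 4 treats affine sets and inconsistent problems. Section 5 gives the lower bounds and the resulting optimal orders for all $m$, $n$ and $N$. Section 6 discusses the limits of the results.

## 2. The algorithm.

An *outer step* takes a point $y$ to

$$y'=y+\alpha(P_Hy-y),\qquad\alpha\in[0,2],\tag{2.1}$$

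where $H$ is a closed halfspace containing one of the sets $C_i$. The step is a *projection* if $\alpha=1$, and a *reflection* if $\alpha=2$. It is void if $y\in H$. For fixed $H$ and $\alpha$ the map (2.1) is nonexpansive, and

$$\|y'-c\|^2\le\|y-c\|^2-\alpha(2-\alpha)\,d(y,H)^2\quad\text{for all }c\in H.\tag{2.2}$$

An *exact step* has $P_i$ in place of $P_H$. It is either void or an outer step with a supporting halfspace.

A *string* is a finite succession of steps. It is thus a run of (1.2) in which one set carries all the weight at each stage. Once finitely many step maps have been fixed, we write $w$ for a finite word in these maps, $|w|$ for its length, and $wx$ for the end point of the corresponding string from $x$.

Our lower bounds allow much more than strings. Put $O_0(x)=\{x\}$. Let $O_{k+1}(x)$ be the convex hull of $O_k(x)$ and of all points obtained from $O_k(x)$ by one outer step. Define $E_k(x)\subset O_k(x)$ in the same way with exact steps. Since every step ends between its starting point and the corresponding reflection, reflections suffice to generate these sets.

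The iterate $x^k$ lies in $E_k(x^0)$ for (1.1), and in $O_k(x^0)$ for (1.2). The definition also covers averages over earlier iterates. It covers parallel processors that run whole strings before their results are averaged, as suggested in [9] and developed in [7].

Two restrictions imposed in [9] are dropped here. We admit $\alpha=2$, which is only a convenience for Theorem 1 (see Remark 1). We also admit halfspaces $H\supset C_i$ for which $d(y,H)$ is much smaller than $d(y,C_i)$.

Throughout, $B(x,t)$ denotes a closed ball, and

$$r:=\min(m,n).$$

## 3. Convergence.

In this section $C\neq\emptyset$. Our main result is the following.

**THEOREM 1.** (*Acceleration by outer steps*). *For every $x\in\mathbb R^n$ and $N\ge1$ there is a string of at most $N$ outer steps, each a projection or a reflection, which leads from $x$ to a point $y$ with*

$$\rho(y)\le 3000\,\sqrt r\;d(x,C)/N.\tag{3.1}$$

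The proof rests on two lemmas. The first replaces each set by a single halfspace. It does not use consistency.

**LEMMA 1.** *Let $K$ be a nonempty convex set on which $\rho\ge g>0$. Then there are closed halfspaces $H_i\supset C_i$, indexed by a nonempty set $I\subset\{1,\dots,m\}$, such that $\max_{i\in I}d(z,H_i)\ge g$ for all $z\in K$.*

PROOF. The open convex sets $U_i=\{z: d(z,C_i)<g\}$ have no common point in $K$. Treat $i=1,\dots,m$ in turn, and let $L$ be the intersection of $K$ with the other sets currently retained.

If $L$ is empty, discard $U_i$. Otherwise there are a unit vector $a$ and a number $b$ with $\langle a,\cdot\rangle<b+g$ on $U_i$ and $\langle a,\cdot\rangle\ge b+g$ on $L$. Then $H_i=\{\langle a,\cdot\rangle\le b\}$ contains $C_i$, and we replace $U_i$ by $\{z:d(z,H_i)<g\}$. In both cases the retained sets still have no common point in $K$. ■

Define the *gain* $D$ of a string of projections and reflections as the sum of the squared lengths of its projection steps. By (2.2), the string lowers the squared distance to every point of $C$ by at least $D$.

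A single projection with residual $g$ gains $g^2$. The next lemma shows that if the residual stays above $g$ over a distance $t$, then a gain of order $tg/\sqrt r$ per step is available.

We shall use the following standard facts. If $\theta$ is uniformly distributed on the unit sphere of $\mathbb R^q$, and $\|a\|=1$, then

$$\mathsf E\,\langle a,\theta\rangle_+\le\frac1{2\sqrt q},\qquad \mathsf E\,[\langle a,\theta\rangle_+\,\theta]=\frac a{2q}.\tag{3.2}$$

By the first of these, the $(q-1)$-volume of the orthogonal shadow of a ball of radius $s$ is at most $\sqrt q/(2s)$ times the volume of the ball.

**LEMMA 2.** *Let $t,g>0$. Suppose that $\rho\ge g$ on $B(x,t)$, and that $\rho(p)\le4g$ for some $p\in B(x,t/4)$. Then some string of $\ell\ge1$ outer projections and reflections from $x$ has gain*

$$D\ge\frac{\ell\,tg}{128\sqrt r}.$$

PROOF. Take the halfspaces $H_i$ of Lemma 1 for $K=B(x,t)$, and consider words in the projections and reflections for these halfspaces. Put the origin at $x$. All points $wx$ lie in the span of the normals, whose dimension is $q\le r$. We work in this span, replacing $p$ by its projection onto it. We still have $\|p\|\le t/4$ and $d(p,H_i)\le4g$.

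Set $\varepsilon=tg/(4\sqrt r)$, and suppose the assertion fails. Then $D(w)\le\varepsilon|w|/32$ for every word $w$. Since $x$ violates some $H_i$ by at least $g$, a word of one letter gives

$$g^2\le\varepsilon/32.\tag{3.3}$$

Assign to $w$ the cost $\varphi(w)=\varepsilon|w|-16D(w)\ge\varepsilon|w|/2$. For a target $u\in\mathbb R^q$ put

$$f(u)=\min_w\left\{\tfrac12\|u-wx\|^2+\varphi(w)\right\}.$$

The empty word gives $f(u)\le\frac12\|u\|^2$, so only finitely many words matter on a bounded set. Let $y(u)=wx$, where $w$ is the first minimizer in some fixed enumeration. Then $\|u-y(u)\|\le\|u\|$.

It follows that $\|y(u)\|\le t$ on the ball $B=B(p,t/4)$. The mean $z$ of $y(u)$ over $B$ therefore lies in $B(x,t)$. So one of our halfspaces, say $H=\{\langle a,\cdot\rangle\le b\}$ with $\|a\|=1$, satisfies

$$\langle a,z\rangle-b\ge g.\tag{3.4}$$

We shall contradict (3.4) by integrating along lines parallel to $a$. Fix $u_0$ on the boundary of $H$, and write

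$$F(\xi)=f(u_0+\xi a),\qquad v(\xi)=\langle a,y(u_0+\xi a)\rangle-b.$$

The function $\frac12\xi^2-F(\xi)$ is a maximum of affine functions, and $v(\xi)$ is a subgradient of it. Hence $v$ is nondecreasing, and $F'(\xi)=\xi-v(\xi)$ almost everywhere.

First let $\tau\ge0$, and append the reflection for $H$ to a word that is optimal at $\xi=\tau$. The coordinate $v$ of the end point becomes $-|v|$, and the cost rises by $\varepsilon$. Since $(-\tau+|v|)^2\le(\tau-v)^2$, we get $F(-\tau)\le F(\tau)+\varepsilon$. Equivalently,

$$\int_{-\tau}^{\tau}v(\xi)\,d\xi\le\varepsilon.\tag{3.5}$$

Next, if $v=v(\xi)>0$, append the projection onto $H$ to the word that is optimal at $\xi$. Optimality gives $\frac12(\xi-v)^2\le\frac12\xi^2+\varepsilon-16v^2$. So $16v^2\le\xi v+\varepsilon$, and in all cases

$$v(\xi)\le\xi_+/16+\sqrt\varepsilon/4.\tag{3.6}$$

A chord of $B$ parallel to $a$ corresponds to an interval $[\xi_0-\tau,\xi_0+\tau]$, where $\xi_0=\langle a,p\rangle-b\le4g$. Because $v$ is nondecreasing, its integral does not decrease if we move the centre to $4g$. If $\tau>4g$, split off the symmetric interval $[4g-\tau,\tau-4g]$ and apply (3.5) to it. In either case what remains has length at most $8g$, and there we apply (3.6). Using (3.3) we obtain

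$$\int_{\xi_0-\tau}^{\xi_0+\tau}v(\xi)\,d\xi\le\varepsilon+2g^2+2g\sqrt\varepsilon+\frac{g\tau}2\le1.42\,\varepsilon+\frac g4\cdot2\tau .$$

Now integrate over the shadow of $B$ and divide by the volume of $B$. This gives

$$\langle a,z\rangle-b\le1.42\,\varepsilon\,\frac{2\sqrt r}{t}+\frac g4=0.96\,g,$$

contrary to (3.4). ■

PROOF OF THEOREM 1. For a point $x'\notin C$, let $g(t)$ be the minimum of $\rho$ on $B(x',t)$. This function is continuous, positive at $0$, and zero for large $t$. Hence $tg(t)$ attains a positive maximum. At a maximizer we have $g(t/4)\le4g(t)$. By Lemma 2, some nonempty string from $x'$ has an average gain per step of at least

$$\max_{t\ge 0}\;tg(t)/(128\sqrt r).\tag{3.7}$$

We deduce the following claim. *If $d(x,C)\le R$ and $R,\delta>0$, then a string of at most $256\sqrt rR/\delta$ steps leads from $x$ to within distance $R/2$ of the set $\{\rho\le\delta\}$.*

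Indeed, as long as the current point is farther away, it has $g(R/2)>\delta$. By (3.7) we can then append a string with average gain at least $R\delta/(256\sqrt r)$. The total gain cannot exceed $R^2$, and the claim follows.

We may assume $R:=d(x,C)>0$. Put $R_j=2^{-j}R$ and $\delta_j=2^{-j/2}\delta$, with $\delta$ to be chosen. Consider the enlarged sets

$$C_i^{(j)}=C_i+B(0,\delta_0+\dots+\delta_{j-1}),\qquad C_i^{(0)}=C_i.$$

An outer step for these sets is also an outer step for the original ones. Start from $x_0=x$. Given $x_j$ within $R_j$ of $\bigcap_iC_i^{(j)}$, apply the claim to these sets with $R_j$ and $\delta_j$. It yields a point $x_{j+1}$ within $R_{j+1}$ of $\bigcap_iC_i^{(j+1)}$.

The total number of steps is at most

$$256\sqrt r\,\sum_{j\ge0}R_j/\delta_j=256(2+\sqrt2)\sqrt r\,R/\delta .$$

Choose $\delta$ so that this equals $N$. Then $x_j$ is eventually equal to some point $y$. Letting $j\to\infty$, we find

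$$\rho(y)\le\sum_{j\ge0}\delta_j=256(2+\sqrt2)^2\sqrt r\,R/N<2985\sqrt r\,R/N.\qquad■$$

REMARK 1. Replace $\alpha=2$ by $2-N^{-2}$ throughout the string. By nonexpansiveness, the end point moves by at most $R/N$. So (3.1) can also be attained without reflections.

REMARK 2. Under (1.4), Theorem 1 halves the distance to $C$ in $\lceil6000\sqrt r\,\kappa\rceil$ steps, and this can be repeated.

For each individual problem, this count is optimal up to a factor $O(\sqrt r)$ when $\kappa$ is the least constant in (1.4). Indeed, each map (2.1) is nonexpansive and moves $x$ by at most $2\rho(x)$, so $O_k(x)\subset B(x,2k\rho(x))$. Halving the distance from $x$ thus takes at least $d(x,C)/(4\rho(x))$ stages. The supremum of this ratio over $x$ is $\kappa/4$.

## 4. Affine sets and inconsistent problems.

For affine sets of any codimension, exact reflections also give the rate $1/N$, provided we may finish with one weighted average.

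**THEOREM 2.** (*Affine sets*). *Suppose the sets $C_i$ are affine and $C\ne\emptyset$. For every $x$ and $N\ge1$ there are $n+1$ strings from $x$, each of at most $N$ exact reflections, whose end points have a weighted average $z$ with*

$$\rho(z)\le\sqrt n\;d(x,C)/N.$$

The same argument bears on inconsistency. If (CF) has a solution within distance $R$ of $x$, then $O_N(x)\subset B(x,2R)$ by (2.2). An iterate that leaves this ball therefore proves that no such solution exists. Unrelaxed projections onto finitely many affine sets always stay bounded, by a theorem of Meshulam [11]. With reflections the situation is as follows.

**THEOREM 3.** (*Escape*).

(a) *Suppose $\delta:=\inf\rho>0$. For every $x$ and $N$, some string of at most $N$ outer reflections ends at distance at least $2\delta N/\sqrt r$ from $x$. If the sets are affine, the same holds for exact reflections, with $n$ in place of $r$.*

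(b) *Suppose the sets are bounded, and let $\Delta$ be the largest of the distances $d(C_i,C_j)$. Then, for every $x$,*

$$\lim_{N\to\infty}\frac1N\max_{y\in E_N(x)}\|y-x\|=\Delta.$$

(c) *Suppose the sets are bounded and every two of them have a common interior point. Then every $x$ lies in a compact convex set $K$ which each exact reflection maps into $\operatorname{int}K$. In particular, $E_N(x)\subset K$ for all $N$.*

So, for bounded sets, the escape rate of exact steps registers only conflicts between pairs. That of outer steps registers every conflict.

The next lemma combines two known devices. One is a maximum over words penalized by their length, as in the extremal norms of Rota and Strang [14]. The other is the Steiner point of a convex body [15], whose defining formula we apply to that maximum.

**LEMMA 3.** *Let each of $K_1,\dots,K_m\subset\mathbb R^q$ be a closed halfspace or an affine set, and consider words in the reflections $2P_{K_i}-I$. Suppose that $\|wx-x\|\le\varepsilon|w|$ whenever $|w|>N$. Then some $z\in\operatorname{conv}\{wx:|w|\le N\}$ satisfies*

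$$d(z,K_i)\le\varepsilon\sqrt q/2\quad\text{for all }i.$$

PROOF. For $\|u\|\le1$ put

$$h(u)=\max_w\{\langle u,wx\rangle-\varepsilon|w|\}.$$

A word longer than $N$ never beats the empty word. Hence $h$ is a maximum of finitely many affine functions, with gradients $wx$, $|w|\le N$. Let $z$ be the mean of $\nabla h$ over the unit ball. Then $z$ lies in the required convex hull. By the divergence theorem, $z=q\,\mathsf E[h(\theta)\theta]$.

Let $a$ be a unit normal of $K_i$, pointing outwards in the case of a halfspace, and let $b=\max_{K_i}\langle a,\cdot\rangle$. Write the mirror map in $K_i$, or in its boundary for a halfspace, as $y\mapsto Sy+t$. Here $S$ is symmetric and orthogonal, $Sa=-a$, $St=-t$, and $\langle a,t\rangle=2b$.

For $y'=2P_{K_i}y-y$ and $\langle a,\theta\rangle\ge0$ we have

$$\langle S\theta,y'\rangle\ge\langle\theta,y\rangle-\langle\theta,t\rangle.$$

This is an equality if $y'=Sy+t$. Otherwise $K_i$ is a halfspace, $y'=y\in K_i$ and $t=2ba$. The left side is then $\langle\theta,y\rangle-2\langle a,\theta\rangle\langle a,y\rangle$, and $\langle a,y\rangle\le b$.

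Appending this reflection to a word that is optimal for $\theta$ now gives

$$h(\theta)-h(S\theta)\le\langle\theta,t\rangle+\varepsilon\quad\text{when }\langle a,\theta\rangle\ge0.$$

Since $S\theta$ has the same distribution as $\theta$, (3.2) yields

$$\langle a,z\rangle=q\,\mathsf E\big[(h(\theta)-h(S\theta))\langle a,\theta\rangle_+\big]\le b+\varepsilon\sqrt q/2 .$$

This holds for every such normal $a$, which proves the lemma. ■

PROOF OF THEOREM 2. Reflections preserve the distance to $P_Cx$, so $\|wx-x\|\le2d(x,C)$ for all words. Apply Lemma 3 with $\varepsilon=2d(x,C)/N$, and then Carathéodory's theorem. ■

PROOF OF THEOREM 3. (a) Take the halfspaces of Lemma 1 for $K=\mathbb R^n$ and $g=\delta$. Restrict to $x$ plus the span of their normals, of dimension $q\le r$. For the statement about affine sets, use the sets themselves and $q=n$.

Since words are nonexpansive, $s_N=\max_{|w|\le N}\|wx-x\|$ is subadditive. So $s_N/N$ converges to its infimum $s$. For any $\varepsilon>s$, Lemma 3 applies with a large $N$ and gives $\delta\le\varepsilon\sqrt q/2$. Hence $s_N/N\ge s\ge2\delta/\sqrt q$ for all $N$.

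(b) The lower bound is the familiar drift of reflections in two sets; compare [5]. Reflect alternately in $C_i$ and $C_j$, starting from $x^0=x$. Midpoints of consecutive iterates lie alternately in the two sets. Therefore

$$\frac1{2k}\sum_{l=0}^{2k-1}x^l\in C_i,\qquad\frac1{2k}\sum_{l=1}^{2k}x^l\in C_j.\tag{4.1}$$

These two points differ by $(x^0-x^{2k})/(2k)$, so $\|x^{2k}-x\|\ge2k\,d(C_i,C_j)$.

For the upper bound, let all sets lie in $B(0,M)$, $M>0$. Let $h_i$ be the support function of $C_i$, and put

$$h_0=\min_ih_i,\qquad\psi(y)=\tfrac12\big(h_0(y)-h_0(-y)\big),\qquad V(y)=\|y\|^2-2\psi(y).$$

The function $\psi$ is odd and $M$-Lipschitz. The sum $h_0(y)+h_0(-y)$ is the least of the support functions of the sets $C_i-C_j$ at $y$. Consequently

$$2\big(h_i(y)-\psi(y)\big)\ge h_0(y)+h_0(-y)\ge-\Delta'\|y\|,\tag{4.2}$$

where we may take $\Delta'=\Delta$ in general, and some $\Delta'<0$ under the hypothesis of (c).

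Write $y=p+a$ with $p=P_iy$, so that the reflection is $y'=p-a$ and $\langle p,a\rangle=h_i(a)$. By (4.2),

$$V(y')-V(y)=-4h_i(a)+2\psi(a+p)+2\psi(a-p)\le2\Delta'\|a\|+4M^2.\tag{4.3}$$

If $\bar y=\sum\lambda_ly_l$ is a weighted average and $s^2=\sum\lambda_l\|y_l-\bar y\|^2$, then

$$V(\bar y)\le\sum\lambda_lV(y_l)-s^2+2Ms\le\max_lV(y_l)+M^2.\tag{4.4}$$

Note that $V(y)+M^2\ge(\|y\|-M)^2$. Let $v_N^2$ be the maximum of $V+M^2$ on $E_N(x)$, with $v_N\ge0$. On that set, $\|y\|\le v_N+M$ and $\|a\|\le v_N+2M$. Since $\Delta\le2M$, (4.3) and (4.4) give

$$v_{N+1}^2\le v_N^2+2\Delta(v_N+2M)+5M^2\le(v_N+\Delta)^2+13M^2.$$

By induction, $v_N\le N\Delta+(v_0^2+13NM^2)^{1/2}$. This proves (b).

(c) Let $K$ be the convex hull of the compact set $\{V\le A\}$, where $A\ge V(x)$ is large. By (4.4), $V\le A+M^2$ on $K$. Take $y\in K$.

If $\|a\|\ge3M^2/|\Delta'|$, then (4.3) gives $V(y')<A$. Otherwise $\|y'\|\le M+3M^2/|\Delta'|$, and again $V(y')<A$ if $A$ is large enough. In both cases $y'\in\operatorname{int}K$. ■

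REMARK 3. The argument for (a) applies to any finite set of isometries $T(y)=Uy+t$ of $\mathbb R^n$ that is closed under inversion. In that case $|h(U\theta)-\langle U\theta,t\rangle-h(\theta)|\le\varepsilon$. Multiplying by $nU\theta$ and averaging gives $\|z-Tz\|\le\varepsilon\sqrt n$. Hence

$$\max_{|w|\le N}\|wx-x\|\ge\frac N{\sqrt n}\,\inf_z\max_T\|Tz-z\|.$$

This is a quantitative form of the linear escape studied by Breuillard and Fujiwara [6, Section 9]. The order $\sqrt n$ is sharp by Remark 4 below.

## 5. The worst case.

We first show that the outer halfspaces in Theorem 1 are indispensable.

**THEOREM 4.** (*Three cones*). *There are absolute constants $c_0,\sigma_0>0$, with $c_0\sigma_0^2\le\frac12$, such that the following holds. For each $\sigma\in(0,\sigma_0]$ there are three closed convex cones in $\mathbb R^3$ with $C=\{0\}$, satisfying (1.4) with $\kappa=16/\sigma$, and a unit vector $x$, such that*

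$$d(y,C)\ge(1-c_0\sigma^2)^N\quad\text{for all }N\text{ and all }y\in E_N(x).$$

To reach accuracy $\eta$ on this problem, every method built from exact steps and weighted averages needs at least a constant times $\kappa^2\log(1/\eta)$ stages. By Remark 2, a string of $O(\kappa\log(1/\eta))$ outer steps suffices for $\eta\le\frac12$.

PROOF. Let $b_1,b_2,b_3$ be unit vectors in the plane with sum zero. Let $Q_i$ be the disc $B(b_i,0.9)$. For $0<\sigma\le\frac12$ put

$$C_i=\{t(\sigma y,1):y\in Q_i,\ t\ge0\}.$$

Consider a point $z=(u,s)$ with residual $\rho$ and projections $t_i(\sigma y_i,1)$. Since $\langle b_i,y_i\rangle\ge0.1$, we have $\langle b_i,u\rangle\ge\sigma t_i/10-\rho$. Summing over $i$ shows that some $t_i\le10\rho/\sigma$. Thus $\|z\|\le\rho+\sqrt2\,t_i\le16\rho/\sigma$. This proves $C=\{0\}$ and (1.4).

The centres of the discs are $\sqrt3<1.8$ apart. So Theorem 3(c) gives a compact convex set $K\ni0$ which the reflections in the discs map into $\operatorname{int}K$.

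Let $u\in K$, and write $P_i(\sigma u,1)=t(\sigma y,1)$ with $y\in Q_i$. For small $\sigma$ we have $t>0$, and optimality in $t$ and in $y$ gives

$$t=\frac{1+\sigma^2\langle u,y\rangle}{1+\sigma^2\|y\|^2}=1+O(\sigma^2),\qquad y=P_{Q_i}(u/t).$$

The reflection of $(\sigma u,1)$ in $C_i$ is therefore $(2t-1)(\sigma u',1)$, where

$$u'=\frac{2ty-u}{2t-1}=2P_{Q_i}u-u+O(\sigma^2).$$

All estimates are uniform in $u\in K$. By compactness, $u'\in K$ once $\sigma$ is small enough.

By homogeneity, each exact reflection then maps the convex cone $\{t(\sigma u,1):u\in K,\ t\ge0\}$ into itself. It multiplies the last coordinate by at least $1-c_0\sigma^2$. Take $x=(0,0,1)$ and use induction on $N$. ■

We can now describe the worst case completely. For given $m$, $n$ and $N$, let $\varepsilon_N$ be the supremum of

$$\inf\{\rho(y):y\in O_N(x)\}$$

over all consistent problems and all $x$ with $d(x,C)\le1$. For exact steps, replace $O_N$ by $E_N$. The supremum may also be restricted to affine sets.

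**THEOREM 5.** (*Optimal orders*). *For all $m,n\ge2$ and $N\ge1$, the number $\varepsilon_N$ lies between two positive absolute multiples of*

$$\sqrt{\min(\nu,N)}\,/N,$$

*where $\nu$ is given by the following table.*

| | Steps | Sets | Range | $\nu$ |
|---|---|---|---|---|
| (i) | outer | convex, or affine | all $m,n$ | $\min(m,n)$ |
| (ii) | exact | convex, or affine | $\min(m,n)=2$ | $2$ |
| (iii) | exact | affine | $m,n\ge3$ | $n$ |
| (iv) | exact | convex | $m,n\ge3$ | $\infty$ |

One example underlies the lower bounds in (i)–(iii). Let $2\le k\le3N$. In $\mathbb R^k$, with standard basis $e_1,\dots,e_k$ and $\mathbf 1=(1,\dots,1)$, put

$$e=\mathbf 1/\sqrt k,\qquad\sigma=\sqrt k/(36N),\qquad a_j=e_j-\mathbf 1/k+\sigma e.\tag{5.1}$$

Then $\|a_j\|\le1$. Let $S_j$ be the mirror map in the hyperplane $a_j^\perp$. Below, a bar denotes the mean of the coordinates of a vector.

**LEMMA 4.** *If $y$ is obtained from $e$ by at most $N$ of the maps $S_j$, then $\langle y,e\rangle\ge\frac12$.*

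PROOF. Write the current point as $y=e-\sum_j\mu_ja_j$. Each reflection changes one coefficient $\mu_j$. We have $\langle y,e\rangle=1-\sigma k\bar\mu$, and the component of $y$ orthogonal to $e$ is $-(\mu-\bar\mu\mathbf 1)$. As $\|y\|=1$, that component has norm at most one.

Over a block of at most $\lfloor k/2\rfloor$ reflections, the increment $\eta$ of $\mu$ has at least $k/2$ zero entries. Hence

$$(k/2)\,\bar\eta^2\le\|\eta-\bar\eta\mathbf 1\|^2\le4,\tag{5.2}$$

and $\langle y,e\rangle$ changes by at most $\sigma\sqrt{8k}$. At most $1+3N/k\le6N/k$ blocks are needed. The total change is at most $6\sqrt8/36<\frac12$. ■

PROOF OF THEOREM 5. We begin with the upper bounds. The estimate (1.3) holds in every case, and settles (iv). Together with Theorems 1 and 2 it settles (i) and (iii).

For (ii), take any two of the sets and use (4.1) with $k=\lceil N/2\rceil$. The first average lies in $E_N(x)$. Since $\|x^0-x^{2k}\|\le2$, it is within $2/N$ of both sets. This settles $m=2$. It also shows that any three of the convex sets $E_N(x)$ and $C_i+B(0,2/N)$, $i=1,\dots,m$, have a common point. When $n=2$, Helly's theorem gives a point common to all of them.

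We turn to the lower bounds. An example can be extended to larger $m$ by repeating a set, and to larger $n$ by taking products with a Euclidean space. For (iv), use Theorem 4 with $\sigma=\sigma_0/\sqrt N$. Every $y\in E_N(x)$ then has $\|y\|\ge\frac12$, and so $\rho(y)\ge\sigma/32$.

For (i) and (ii), take $k=\min(m,n,3N)$ in (5.1), $C_j=a_j^\perp$ and $x=e$. A halfspace containing a hyperplane is parallel to it, so every outer step ends between $y$ and some $S_jy$. By linearity and Lemma 4, $\langle y,e\rangle\ge\frac12$ on $O_N(e)$. The mean of the numbers $\langle a_j,y\rangle$ is $\sigma\langle y,e\rangle$. Therefore $\rho(y)\ge\sigma/2=\sqrt k/(72N)$.

For (iii) we encode these hyperplanes in three subspaces. Let $k\ge3$ be the largest number of the form $2^l-1$ not exceeding $\min(n,3N)$. Then $k\ge\frac12\min(n,3N)$. Index the coordinates of $\mathbb R^k$ by the vertices of a complete binary tree with root $o$.

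Colour the edges $1,2,3$ so that adjacent edges differ and the two edges at the root have colours $1$ and $2$. Let $\pi_i$ be the coordinate permutation that exchanges the ends of every edge of colour $i$. Put

$$C_1=\operatorname{Fix}\pi_1,\qquad C_2=\operatorname{Fix}\pi_2,\qquad C_3=\operatorname{Fix}\pi_3\cap a_o^\perp.$$

Since $\pi_3a_o=a_o$, the three reflections are $\pi_1$, $\pi_2$ and $\pi_3S_o$. Every coordinate permutation $\pi$ satisfies $\pi S_j=S_{\pi(j)}\pi$ and $\pi e=e$. So a word of length at most $N$ acts on $e$ as a product of at most $N$ maps $S_j$. By Lemma 4, $\langle y,e\rangle\ge\frac12$ on $E_N(e)$.

It remains to bound the residual, for which we use the usual flow estimate on a tree. For a vertex $j\ne o$, let $g_j$ be $y_j$ minus the coordinate at the parent of $j$. The squared distance from $y$ to $\operatorname{Fix}\pi_i$ is half the sum of $g_j^2$ over the edges of colour $i$. Thus $\sum_jg_j^2\le6\rho(y)^2$.

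Let $k_j$ be the size of the subtree rooted at $j$. At depth $l$ there are $2^l$ vertices, each with $k_j/k\le2^{-l}$. Hence $\sum_{j\ne o}(k_j/k)^2\le1$, and

$$|\bar y-y_o|=\Big|\sum_{j\ne o}g_jk_j/k\Big|\le\sqrt6\,\rho(y).$$

Finally, $\rho(y)\ge\langle a_o,y\rangle=y_o-\bar y+\sigma\langle y,e\rangle$. It follows that $(1+\sqrt6)\rho(y)\ge\sigma/2=\sqrt k/(72N)$ on $E_N(e)$, as required. ■

REMARK 4. The same example shows that the order $\sqrt r$ in Theorem 3(a) is sharp. In the space $\mathbf 1^\perp\subset\mathbb R^k$ take the hyperplanes $\{y_j=1\}$, for which $\delta\ge1$. Reflections started at $0$ produce points $y=-(\mu-\bar\mu\mathbf 1)$ with $\|y\|^2=-2k\bar\mu$.

Over one block, the first inequality of (5.2) gives $\|y'\|^2-\|y\|^2\le\sqrt{8k}\,\|y'-y\|$. Hence $\|y'\|\le\|y\|+\sqrt{8k}$, and the asymptotic escape rate is at most $9/\sqrt k$.

## 6. Concluding remarks.

Slow convergence and weak detection of inconsistency cannot in general be removed from the exact scheme (1.1) by tuning weights, controls or relaxations in $[0,2]$. The outer scheme (1.2), with unrestricted halfspaces, contains runs that overcome each of them. In the worst case, averaging adds only a constant factor to what one string of outer steps can achieve.

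The lower bounds apply to every rule for choosing the controls. The upper bounds of Theorems 1 and 2, and the escape bound of Theorem 3(a), are existence statements. They count steps, and do not count the work of finding the halfspaces and their order. We have not shown that this work can be made small.

Two further questions remain. The halfspaces in Theorem 1 need not satisfy the uniform bound on the quality of approximation assumed in [9]. We do not know whether a quality depending only on $n$ can be guaranteed. Nor do we know whether the final average in Theorem 2 can be avoided without losing the order $\sqrt n/N$.
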